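# A short proof of the barrier variation bound for primal short steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note we give a short proof of the main estimate of Gonzaga and Cardia for the primal short step path following algorithm, for linear programs whose feasible set is bounded and has an interior point. With proximity bound 0.1 and the penalty parameter past an initial threshold, each iteration raises the logarithmic barrier at the associated central points by at least a constant times the proximity of the iterate to the analytic center. We use only the convexity of the barrier and the optimality conditions at three central points. The constant improves from 0.016 to 0.076, and we show that 0.086 is impossible. The same argument gives an explicit estimate for every proximity bound below 1/2.

## 1 Introduction

The logarithmic barrier $p$ grows along the primal central path of a linear program, and its growth between successive centers matters in the analysis of cutting plane methods. Gonzaga and Cardia [3] determined how much growth one iteration of the short step algorithm guarantees. Their main result, Lemma 4.3 of [3], reads as follows in the notation of Section 2. If the proximity bound is $\beta=0.1$ and $r\alpha^k\ge 0.4$, then

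$$p(x(\alpha^{k+1}))-p(x(\alpha^k))\ \ge\ 0.016\,\delta(x^k). \tag{1}$$

It is accompanied by a lower bound on the increase of the penalty parameter, Lemma 4.2 of [3].

Their proof of (1), the only one we know, differentiates the central path and applies the mean value theorem. The derivative is then the square of the proximity from an unknown intermediate central point to the analytic center, and this proximity must be compared with $\delta(x^k)$. The comparison is Lemma 3.7 of [3]. It uses a sharp theorem from [8] relating proximity to distance, repeated changes of scaled norm, and a perturbation bound for projections.

We avoid all of these steps. A two-point inequality bounds the variation of the barrier by the product of two lengths, both measured at the iterate $x^k$. The triangle inequality estimates these lengths, and one elementary lemma locates the central points involved.

The tools have a history. The estimate behind Lemma 3.1 is the logarithmic case of a standard bound for self-concordant functions [4, Section 4.1]. Comparing two minimizers of penalized functions is the classical way to prove monotonicity along the path [1]. The sum $\sum_i (y_i-z_i)^2/(y_iz_i)$ behind Lemma 3.2 is the divergence that Permenter [6] uses for the primal-dual path. Nesterov and Nemirovski [5] relate the variation of a general self-concordant barrier to the length of its central path. Our contribution is the direct route to (1), and no result of these works is assumed.

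We shall do the following:

- Locate a central point from its proximity measure.
- Bound the variation of the barrier between two central points.
- Deduce both short step estimates of [3], with 0.076 in place of 0.016 in (1).

As for notation, $e$ is the vector of ones, and $X$ is the diagonal matrix formed from a vector $x$. Products and inverses of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. The orthogonal projection onto the null space $\mathcal N(A)$ is $P_A$, and we abbreviate $P=P_A$.

## 2 Definitions and known properties

The problem is to minimize $c^Tx$ over $\mathcal X=\{x\in\mathbb R^n;\ Ax=b,\ x\ge0\}$. As in [3], the set $\mathcal X$ is bounded and $\mathcal X^\circ=\{x\in\mathcal X;\ x>0\}$ is nonempty. We exclude the trivial case $Pc=0$, in which the cost is constant on $\mathcal X$.

**Central points.** Let $p(x)=-\sum_i\ln x_i$. For $\alpha\ge0$, the central point $x(\alpha)$ is the minimizer of $\alpha c^Tx+p(x)$ over $\mathcal X^\circ$. The analytic center is $\theta=x(0)$. Since $\nabla p(x)=-x^{-1}$, the optimality condition is

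$$P\,x(\alpha)^{-1}=\alpha\,Pc. \tag{2}$$

**Proximity.** For $x\in\mathcal X^\circ$, the Newton centering step is $h(x,\alpha)=X\bar h(x,\alpha)$, where $\bar h(x,\alpha)=P_{AX}(e-\alpha Xc)$. Define

$$\delta(x,\alpha)=\|\bar h(x,\alpha)\|,\qquad \delta(x)=\delta(x,0),\qquad r=\|P_{A\Theta}\Theta c\|.$$

For a positive vector $u$, the matrix $P_{AU}U$ vanishes on the range of $A^T$. Hence

$$P_{AU}U=P_{AU}UP. \tag{3}$$

**Scaling.** Fix $x\in\mathcal X^\circ$ and change variables by $u\mapsto X^{-1}u$, so that $A$ and $c$ become $AX$ and $Xc$. The barrier changes by a constant, so central points go to central points. The proximities, the number $r$ and all differences of values of $p$ stay the same. We may therefore assume that $x=e$, and then

$$\delta(e,\alpha)=\|Pe-\alpha Pc\|. \tag{4}$$

The following well known fact is Theorem 3.2 of [3]. We include its usual proof, due to Roos and Vial [7] (see also [2]). It is needed only to see that the algorithm of Section 4 is well defined.

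**Lemma 2.1** *Let $x\in\mathcal X^\circ$ and $\alpha>0$ satisfy $\delta(x,\alpha)<1$. Set $x^+=x+h(x,\alpha)$ and $s=x^{-1}(e-\bar h(x,\alpha))/\alpha$. Then $x^+\in\mathcal X^\circ$, $s>0$, $Ps=Pc$, $\|\alpha xs-e\|=\delta(x,\alpha)$, and*

$$\delta(x^+,\alpha)\le\|\alpha x^+s-e\|\le\delta(x,\alpha)^2.$$

*Proof.* Take $x=e$ and write $h=P(e-\alpha c)$, so that $x^+=e+h$ and $\alpha s=e-h$. The first four assertions follow at once from this and from $\|h\|<1$. By (3), $\delta(x^+,\alpha)=\|P_{AX^+}(e-\alpha x^+s)\|$. Finally, $e-\alpha x^+s=h^2$ and $\|h^2\|\le\|h\|^2$. □

## 3 Central points and the barrier function

In this section we assume that $e\in\mathcal X^\circ$. The first lemma locates a central point.

**Lemma 3.1** *Let $\alpha\ge0$ and $\delta(e,\alpha)\le\lambda$. Set $u=x(\alpha)$ and $M=\max_i u_i$. Then $(1-\lambda)M\le1$. If $\lambda<1$, then also $u_i\ge\dfrac{1-2\lambda}{1-\lambda}$ for all $i$.*

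*Proof.* Since $u-e\in\mathcal N(A)$, relations (2) and (4) give

$$\frac{\|u-e\|^2}{M}\le\sum_i\frac{(u_i-1)^2}{u_i}=(u-e)^T(e-u^{-1})=(u-e)^T(Pe-\alpha Pc)\le\lambda\|u-e\|.$$

Thus $|u_i-1|\le\lambda M$ for all $i$. At the largest component this gives $(1-\lambda)M\le1$. If $\lambda<1$, it follows that $u_i\ge1-\lambda M\ge1-\lambda/(1-\lambda)$. □

The second lemma takes the place of differentiation along the path.

**Lemma 3.2** *Let $0\le\alpha<\alpha^+$, $y=x(\alpha)$ and $z=x(\alpha^+)$. Then*

$$p(z)-p(y)\ \ge\ \alpha(\alpha^+-\alpha)\,\|Pc\|^2\,\min_i y_iz_i .$$

*Proof.* We have $y-z\in\mathcal N(A)$. By the convexity of $p$ and (2),

$$p(z)-p(y)\ge(y^{-1})^T(y-z)=\alpha\,c^T(y-z).$$

Put $w=z^{-1}-y^{-1}$. Then $y-z=yzw$, and $Pw=(\alpha^+-\alpha)Pc$ by (2). Therefore

$$(\alpha^+-\alpha)\,c^T(y-z)=w^T(y-z)=\sum_i y_iz_iw_i^2\ \ge\ \|Pw\|^2\min_i y_iz_i .$$

Substitute $\|Pw\|=(\alpha^+-\alpha)\|Pc\|$, divide by $\alpha^+-\alpha$, and combine the two displays. □

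## 4 The short step algorithm

We recall the algorithm analyzed in [3].

**Algorithm 4.1** *Data: $\beta\in(0,1)$, $x^0\in\mathcal X^\circ$ and $\alpha^0>0$ with $\delta(x^0,\alpha^0)\le\beta^2$.*

For $k=0,1,2,\dots$

1. Find $\alpha^{k+1}>\alpha^k$ with $\delta(x^k,\alpha^{k+1})=\beta$.
2. Set $x^{k+1}=x^k+h(x^k,\alpha^{k+1})$.

The function $\delta(x^k,\cdot)$ is convex and tends to infinity, so step 1 has exactly one solution. By Lemma 2.1, the inequality $\delta(x^k,\alpha^k)\le\beta^2$ holds at every iteration.

**Theorem 4.2** *Consider an iteration $k$ of Algorithm 4.1. Write $\delta=\delta(x^k)$, $\sigma=r\alpha^k$ and $\Delta=p(x(\alpha^{k+1}))-p(x(\alpha^k))$.*

*i) The penalty parameter satisfies*
$$\alpha^{k+1}\ge\alpha^k\Big(1+\frac{\beta-\beta^2}{\delta+\beta^2}\Big).$$
*In particular, $\alpha^{k+1}\ge\alpha^k\big(1+\frac{\beta-\beta^2}{2\delta}\big)$ when $\delta>\beta^2$.*

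*ii) If $\beta<1/2$ and $K=\beta(1-2\beta)(1-2\beta^2)$, then*
$$\Delta\ge K\,\frac{\sigma}{\sigma+\beta^2}\,\delta\qquad\text{and}\qquad\Delta\ge K\,\frac{\sigma}{\sigma+1}.$$

*iii) If $\beta=0.1$ and $r\alpha^k\ge0.4$, then $\Delta\ge0.076\,\delta(x^k)$ and $\Delta\ge0.0224$.*

*Proof.* Scale so that $x^k=e$. Write $\alpha=\alpha^k$, $\alpha^+=\alpha^{k+1}$ and $\rho=\|Pc\|>0$. By (4) and the triangle inequality,

$$(\alpha^+-\alpha)\rho\ge\beta-\beta^2,\qquad |\alpha\rho-\delta|\le\beta^2. \tag{5}$$

i) Divide the first inequality of (5) by $\alpha\rho\le\delta+\beta^2$. This step is the same as in [3].

ii) Use Lemma 3.1 at $\alpha$ with $\lambda=\beta^2$, and at $\alpha^+$ with $\lambda=\beta$. Then Lemma 3.2 and (5) give

$$\Delta\ \ge\ \alpha\rho\,(\beta-\beta^2)\,\frac{1-2\beta^2}{1-\beta^2}\cdot\frac{1-2\beta}{1-\beta}\ =\ K\,\frac{\alpha\rho}{1-\beta^2}. \tag{6}$$

It remains to bound $\alpha\rho$ from below. Let $M=\max_i\theta_i$. By (3), $r\le\|\Theta Pc\|\le M\rho$. Lemma 3.1 at the parameter $0$, with $\lambda=\delta$, gives $1-\delta\le1/M$. These two facts, together with (5), yield

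$$\alpha\rho\ge\sigma(1-\delta),\qquad \alpha\rho\ge\delta-\beta^2.$$

Add these inequalities with weights $\beta^2$ and $\sigma$, and then with weights $1$ and $\sigma$:

$$(\sigma+\beta^2)\,\alpha\rho\ge(1-\beta^2)\,\sigma\delta,\qquad(\sigma+1)\,\alpha\rho\ge(1-\beta^2)\,\sigma .$$

Substitution in (6) proves (ii).

iii) Here $K=0.0784$, and both fractions in (ii) increase with $\sigma$. At $\sigma=0.4$ they equal $40/41$ and $2/7$. We have $0.0784\cdot40/41>0.076$ and $0.0784\cdot2/7=0.0224$. □

Item (i) contains Lemma 4.2 of [3]. Item (iii) gives (1) under the same hypotheses, with a larger constant. Its second inequality is a lower bound that does not depend on the problem. The corresponding value in [3] is $0.0032$, obtained from (1) and their estimate $\delta(x^k)\ge0.2$.

**The size of the constant.** An example shows that $0.076$ cannot be replaced by $0.086$. For small $\varepsilon>0$, take

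$$\mathcal X=\{x\in\mathbb R^2_+;\ \varepsilon x_1+x_2=1+\varepsilon\},\qquad c=(1,0)^T,\qquad x^0=e,\qquad\beta=0.1.$$

With $q=\sqrt{1+\varepsilon^2}$, relation (4) reads $\delta(e,\alpha)=|\alpha-1+\varepsilon|/q$. We may thus start from $\alpha^0=1-\varepsilon+0.01q$, and the algorithm produces $\alpha^1=1-\varepsilon+0.1q$.

Now let $\varepsilon\to0$. Then $\delta(e)\to1$. Also $\theta=\frac{1+\varepsilon}{2}(1/\varepsilon,1)^T$ and $r=\theta_1/\sqrt2\to\infty$, so $r\alpha^0\ge0.4$ for small $\varepsilon$.

For $\alpha\in\{\alpha^0,\alpha^1\}$ and $u=x(\alpha)$, Lemma 3.1 gives $8/9\le u_1\le10/9$. Hence $u_2=1+\varepsilon(1-u_1)\to1$. Condition (2) says that $1/u_1=\alpha+\varepsilon/u_2$. It follows that

$$\Delta/\delta(x^0)\to\ln(1.1/1.01)<0.0854.$$

The best constant in (1) therefore lies between $0.076$ and $0.0854$.

## References

[1] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

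[2] C. C. Gonzaga, *Path following methods for linear programming*, SIAM Review, 34 (1992), pp. 167–227.

[3] C. C. Gonzaga and M. Cardia, *Properties of the central points in linear programming problems*, Numerical Algorithms, 35 (2004), pp. 185–204. Statement numbers refer to the preprint.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[5] Y. Nesterov and A. Nemirovski, *Primal central paths and Riemannian distances for convex sets*, Foundations of Computational Mathematics, 8 (2008), pp. 533–560.

[6] F. Permenter, *A geodesic interior-point method for linear optimization over symmetric cones*, arXiv:2008.08047, 2020.

[7] C. Roos and J. P. Vial, *A polynomial method of approximate centers for linear programming*, Mathematical Programming, 54 (1992), pp. 295–305.

[8] C. Roos, T. Terlaky and J. P. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.
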